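\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\small

\title{\bf Affine quermassintegrals and a position-free Dvoretzky theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize Let $K$ be a convex body in $\R^n$, in an arbitrary position, and choose a $k$-dimensional affine subspace $F$ with density proportional to $\vol_k(K\cap F)^{n+1}$. We prove that if $n\gr (c/\eps)^{7k}$ then, with high probability, $K\cap F$ is $\eps$-close to an ellipsoid. If $K$ is symmetric, the same holds for linear subspaces and the density $\vol_k(K\cap F)^n$, so the dual affine quermassintegrals are carried by almost ellipsoidal sections. Under the same assumptions, almost ellipsoidal projections carry a proportion of the integral defining Lutwak's affine quermassintegral that is bounded below independently of $n$. For symmetric bodies and $k=o(\log n)$ we deduce that the two quermassintegrals are asymptotically dual to each other, and that the cube is asymptotically extremal in a reverse form of Grinberg's inequality.
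\end{abstract}

\section{Introduction}

The \textit{affine quermassintegrals} of a convex body $K$ in $\R^n$ and their duals go back to Lutwak \cite{Lut84,Lut88}. We use them in the normalized form
\begin{align*}
\Phi_{[k]}(K)&=\vol_n(K)^{-\frac1n}\Big(\int_{G_{n,k}}\vol_k(P_F(K))^{-n}\,d\nu_{n,k}(F)\Big)^{-\frac1{kn}},\\
\Psi_{[k]}(K)&=\vol_n(K)^{-\frac1n}\Big(\int_{G_{n,k}}\vol_k(K\cap F)^{n}\,d\nu_{n,k}(F)\Big)^{\frac1{kn}}.
\end{align*}
Here $\nu_{n,k}$ is the Haar probability measure on the Grassmannian $G_{n,k}$, and below $\omega_k=\vol_k(B_2^k)$. Grinberg \cite{Gri} showed that both quantities are linear invariants of $K$ and that
\begin{equation}\label{eq:grinberg}
\Psi_{[k]}(K)\ls\Psi_{[k]}(B_2^n)=\omega_k^{1/k}/\omega_n^{1/n}.
\end{equation}
Lutwak's conjecture that ellipsoids minimize $\Phi_{[k]}$ was confirmed up to a constant by Paouris and Pivovarov \cite{PP}, and in full by E.~Milman and Yehudayoff \cite{MY}. In the other direction, Dafnis and Paouris \cite{DP} asked whether $\Phi_{[k]}(K)\ls c\sqrt{n/k}$. The estimates of Paouris and Pathak \cite{PaPa} give this bound up to a factor $\sqrt{\log(en/k)}$.

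Chasapis and Skarmogiannis \cite{CS} studied the same question for random polytopes and unconditional bodies. For the cross-polytope they tested negative moments of $\vol_k(P_F(B_1^n))$ on two quite different sets: the subspaces that are typical for $\nu_{n,k}$, and a small neighborhood of a subspace onto which $B_1^n$ projects as a cross-polytope. This suggests the question that we address here. Which subspaces carry the integrals that define $\Phi_{[k]}$ and $\Psi_{[k]}$, and what does $K$ look like on them?

The question has an intrinsic meaning, because the normalized integrands are probability measures that do not depend on the Euclidean structure. For a convex body $K$, let $\mu_{K,k}$ be the probability measure on the $k$-dimensional \textit{affine} subspaces of $\R^n$ given by
\[
d\mu_{K,k}(F)\ \propto\ \vol_k(K\cap F)^{n+1}\,dF,
\]
where $dF$ is the motion invariant measure. Informally, $F$ is conditioned to pass through $n+1$ independent uniform points of $K$. For a symmetric $K$ and a real $0\ls m\ls n$, let $\mu^{(m)}_{K,k}$ be the probability measure on $G_{n,k}$ given by
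\[
d\mu^{(m)}_{K,k}(F)\ \propto\ \vol_k(K\cap F)^{m}\,\vol_k(P_F(K^\circ))^{m-n}\,d\nu_{n,k}(F).
\]
The values $m=n$ and $m=0$ correspond to $\Psi_{[k]}(K)$ and $\Phi_{[k]}(K^\circ)$. An invertible affine (respectively, linear) map $T$ takes the measure of $K$ to that of $T(K)$; see \cite{FT,Gri}. Hence the shape of $K\cap F$ has the same distribution in every position of $K$.

We show that this shape is universal. A convex body $L$ is called \textit{$\eps$-ellipsoidal} if $(1-\eps)\mathcal E\subseteq L-z\subseteq\mathcal E$, where $z$ is the barycenter of $L$ and $\mathcal E$ is an ellipsoid centered at the origin. Throughout the paper, $2\ls k\ls n-1$ and $0<\eps<1$.

\begin{theorem}\label{th:affine}
Let $K$ be a convex body in $\R^n$. If $n\gr(c_0/\eps)^{7k}$, then
\[
\mu_{K,k}\big(\{F: K\cap F\ \hbox{is $\eps$-ellipsoidal}\}\big)\gr 1-\exp\big(-(\eps/c_0)^{6k}n\big),
\]
where $c_0>1$ is an absolute constant.
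\end{theorem}

\begin{theorem}\label{th:linear}
Let $K$ be a symmetric convex body in $\R^n$. If $(c_0/\eps)^{7k}\ls m\ls n$, then
\[
\mu^{(m)}_{K,k}\big(\{F: K\cap F\ \hbox{is $\eps$-ellipsoidal}\}\big)\gr 1-\exp\big(-(\eps/c_0)^{6k}m\big)\gr 1-\exp(-m^{1/7}).
\]
\end{theorem}

These results contain Dvoretzky's theorem \cite{Dvo} in the range $k\ls c\log n/\log(2/\eps)$, which is optimal up to the value of $c$, as the cube shows. V.~Milman's proof \cite{Mil} first puts $K$ in a special position and then samples $F$ from $\nu_{n,k}$. That $n$ may be taken polynomial in $1/\eps$ was proved only recently, by Klartag and Moshe \cite{KM}, with a probabilistic argument that also departs from the classical scheme. So the existence of the sections above is known, and we do not try to optimize the exponent $7k$. The new point is that they are typical for the classical invariant measures, whatever the body and its position.

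Both theorems come from a statement that is meaningful for $k$ up to a power of $n$. Given a $k$-dimensional convex body $L$, let $Z$ be uniformly distributed in an isotropic affine image of $L$, and set
\[
\Delta(L)=\sup_{\xi,\xi'\in S^{k-1}}\ \sup_{t\in\R}\big|\mathbb P(\langle Z,\xi\rangle\gr t)-\mathbb P(\langle Z,\xi'\rangle\gr t)\big|.
\]

\begin{theorem}\label{th:marginals}
Let $K$ be a convex body in $\R^n$ and let $F$ have distribution $\mu_{K,k}$, or $\mu^{(n)}_{K,k}$ if $K$ is symmetric. Then
\[
\Delta(K\cap F)\ls ck^6n^{-1/8}
\]
with probability at least $1-\exp(-n^{1/4})$, where $c>0$ is an absolute constant.
\end{theorem}

By Klartag's central limit theorem \cite{Kla}, a high-dimensional convex body has some almost Gaussian marginal. So, if $k\to\infty$ and $k=o(n^{1/48})$, then with high probability \textit{every} one-dimensional marginal of the random section is almost Gaussian.

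The estimate of Theorem~\ref{th:linear} does not depend on $n$. This lets us approach the endpoint $m=0$ and obtain information on Lutwak's functional.

\begin{theorem}\label{th:lutwak}
Let $K$ be a symmetric convex body in $\R^n$.
\begin{itemize}
\item[\rm(a)] If $n\gr(c_0/\eps)^{7k}$, then the subspaces for which $P_F(K)$ is $\eps$-ellipsoidal contribute a proportion at least $\exp(-(c_1/\eps)^{7k})$ of $\int_{G_{n,k}}\vol_k(P_F(K))^{-n}\,d\nu_{n,k}(F)$.
\item[\rm(b)] For every $2\ls k\ls n-1$,
\[
\exp\big(-c_2n^{-\frac1{7k}}\big)\ls\omega_k^{-2/k}\,\Phi_{[k]}(K)\,\Psi_{[k]}(K^\circ)\,\big(\vol_n(K)\vol_n(K^\circ)\big)^{\frac1n}\ls1.
\]
\end{itemize}
Here $c_1,c_2>0$ are absolute constants.
\end{theorem}

The Blaschke-Santal\'o and Bourgain-Milman inequalities give (b) up to an absolute constant, and this is the duality used in \cite{PP}. Our estimate says that the constant tends to $1$, uniformly in $K$, when $k=o(\log n)$. Part (a) is weaker than its counterpart for sections: we do not know whether the proportion tends to $1$ as $n\to\infty$. Remark~\ref{rem:critical} shows that the exceptional set need not be exponentially small in $n$.

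Finally, we reverse \eqref{eq:grinberg} with an asymptotically sharp constant.

\begin{theorem}\label{th:reverse}
Let $2\ls k\ls c_1\log n$. For every symmetric convex body $K$ in $\R^n$,
\[
\frac{\Psi_{[k]}(K)}{\Psi_{[k]}(B_2^n)}\gr\big(1-c_2n^{-\frac1{7k}}\big)\frac{\omega_k^{1/k}}2,\qquad\hbox{while}\qquad
\frac{\Psi_{[k]}(B_\infty^n)}{\Psi_{[k]}(B_2^n)}\ls\big(1+c_2n^{-\frac1{7k}}\big)\frac{\omega_k^{1/k}}2,
\]
where $c_1,c_2>0$ are absolute constants.
\end{theorem}

The idea of the proofs is as follows. We fix a hyperplane of $F$ and vary the remaining direction $x\in\R^n$. Replacing $x$ by $-x$ reflects the section. By Busemann's theorem, the reciprocal of the volume of a half of the section is convex in $x$, and in Section~\ref{sec:busemann} we show that it is strictly convex between two halves of different shape. In Section~\ref{sec:symmetry} we combine this gain with the Brunn-Minkowski inequality, in the way used for uniformly convex spaces by Arias-de-Reyna, Ball and Villa \cite{ABV} (see also \cite{GM}). We find that a typical section is almost symmetric about every hyperplane that bisects it. Bisecting hyperplanes play a similar role in the proof of the Blaschke-Santal\'o inequality by Meyer and Pajor \cite{MP}. The theorems are deduced in Sections~\ref{sec:sections} and~\ref{sec:projections}.

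\section{Notation and background}

We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_{\rm HS}$ for the Hilbert-Schmidt norm. Apart from $c_0$, the symbols $c,c_1,C,\ldots$ stand for positive absolute constants that need not be the same at each occurrence. Our general references are \cite{BGVV,Gar,SW}.

A convex body $L\subset\R^k$ is isotropic if it has volume $1$, barycenter $0$ and covariance matrix $\ell^2 I_k$ for some $\ell>0$. Then $c\ls\ell\ls C\sqrt k$, the one-dimensional marginals of $L$ have densities bounded by $C$, and by \cite[Theorem~4.1]{KLS},
\begin{equation}\label{eq:kls}
\sqrt{1+2/k}\;\ell B_2^k\subseteq L\subseteq (k+1)\,\ell B_2^k.
\end{equation}
If a convex body of volume $1$ contains a ball of radius $1/R$, then its hyperplane sections have volume at most $kR/2$, by comparison with a double cone.

We use the following Poincar\'e inequality \cite{KLS,Bob}. If $\mu$ is a log-concave probability measure supported in $RB_2^k$, then for locally Lipschitz $f\in L_2(\mu)$,
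\begin{equation}\label{eq:poincare}
{\rm Var}_\mu(f)\ls CR^2\int\|\nabla f\|_2^2\,d\mu .
\end{equation}
For a symmetric $k$-dimensional body $L$, put $\cP(L)=\vol_k(L)\vol_k(L^\circ)/\omega_k^2$. The Blaschke-Santal\'o and Bourgain-Milman \cite{BM} inequalities state that
\begin{equation}\label{eq:product}
c^k\ls\cP(L)\ls1.
\end{equation}
Since $(K\cap F)^\circ=P_F(K^\circ)$, the density of $\mu^{(m)}_{K,k}$ is proportional to $\vol_k(K\cap F)^n\,\cP(K\cap F)^{m-n}$.

\smallskip

We treat two cases together. In the \textit{affine case} $K$ is arbitrary, all maps and subspaces are affine, and we set $d=n+1$, $m=n$ and $\mu=\mu_{K,k}$. In the \textit{linear case} $K$ is symmetric, all maps and subspaces are linear, and we set $d=n$, $dF=d\nu_{n,k}(F)$ and $\mu=\mu^{(m)}_{K,k}$. The Lebesgue measure of a set of maps is denoted by $|\cdot|$. We ignore non-injective maps and subspaces that meet $K$ only in its boundary, as they form null sets.

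Write the points of $\R^k$ as $p=(y,s)\in\R^{k-1}\times\R$, and let
\[
\rho(y,s)=(y,-s),\qquad V_\lambda(y,s)=(y,\lambda s),\qquad L^\pm=L\cap\{\pm s>0\},\qquad \overline L=V_{1/\vol_k(L)}(L).
\]
A map $X:\R^k\to\R^n$ has the form $X(y,s)=A(y)+sx$, and we write $X=(A,x)$. We set $L_X=X^{-1}(K)$. Thus $L_{(A,-x)}=\rho(L_{(A,x)})$ and $L_{(A,x/\lambda)}=V_\lambda(L_{(A,x)})$. If $A$ is fixed and its image meets the interior of $K$, two classical convexity properties hold.
\begin{enumerate}
\item[({\bf C1})] The function $N(x)=\big(2\vol_k(L_{(A,x)}^+)\big)^{-1}$ is convex and positively homogeneous on $\R^n$. This is Busemann's theorem \cite{Bus}; see also \cite[Section~8.1]{Gar}.
\item[({\bf C2})] In the linear case, $x\mapsto\vol_k(L_{(A,x)}^\circ)$ is even and convex. Indeed, $L_X^\circ=X^T(K^\circ)$, and its volume is the integral over $y$ of the oscillation of $\langle x,\cdot\rangle$ on $\{z\in K^\circ:A^Tz=y\}$.
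\end{enumerate}

For a family $\mathcal V$ of convex bodies in $\R^k$ and a convex body $L$ of volume $1$, define
\[
I_L(\mathcal V)=\int_{\{S\,:\,S^{-1}(L)\in\mathcal V\}}|\det S|^{n-k}\,dS,
\]
where $S$ runs over the maps $\R^k\to\R^k$. This does not change if $L$ is replaced by a volume preserving image. The Blaschke-Petkantschin formula \cite[Section~7.2]{SW} reads
\begin{equation}\label{eq:bp0}
\int f(X)\,dX=b_{n,k}\int\int_{\{S:\,\R^k\to F\}}f(S)\,|\det S|^{n-k}\,dS\,dF,
\end{equation}
with a constant $b_{n,k}>0$. If $\tilde K_F\subset\R^k$ is an isotropic image of $K\cap F$, it gives
\begin{equation}\label{eq:bp}
|\{X:L_X\in\mathcal V\}|=b_{n,k}\int\vol_k(K\cap F)^d\,I_{\tilde K_F}(\mathcal V)\,dF.
\end{equation}

\begin{lemma}\label{lem:cone}
Let $\mathcal C$ be a Borel set of maps $\R^k\to\R^k$, and let $\mathcal C_\lambda=\{S\in\mathcal C:|\det S|\ls\lambda\}$.
\begin{itemize}
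\item[\rm(a)] If $\mathcal CV_\theta\subseteq\mathcal C$ for all $0<\theta\ls1$, then $\int_{\mathcal C_\lambda}|\det S|^{n-k}dS\ls\frac kn\lambda^{n-k}|\mathcal C|$.
\item[\rm(b)] If $\mathcal CV_\theta=\mathcal C$ for all $\theta>0$, then $\int_{\mathcal C_\lambda}|\det S|^{n-k}dS=\frac kn\lambda^{n}|\mathcal C_1|$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $S\mapsto SV_\theta$ multiplies determinants by $\theta$ and Lebesgue measure by $\theta^k$. Hence $|\mathcal C_{\theta\lambda}|\gr\theta^k|\mathcal C_\lambda|$ for $\theta\ls1$ in case (a), with equality for all $\theta$ in case (b). Now integrate $\int_0^\lambda u^{n-k}\,d|\mathcal C_u|$ by parts.
\end{proof}

\section{Stability in Busemann's inequality}\label{sec:busemann}

The projective involution $J(y,s)=(y/s,1/s)$ of the half-space $\{s>0\}$ preserves convexity, and its Jacobian has absolute value $s^{-(k+1)}$. For points $p_i=(y_i,s_i)$ of this half-space, let
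\[
p_0\#p_1=J\Big(\frac{Jp_0+Jp_1}2\Big)=\frac{s_1p_0+s_0p_1}{s_0+s_1}.
\]
If $D_0,D_1$ are convex, then so is $D_0\#D_1=\{p_0\#p_1:p_i\in D_i\}$. The convexity of $K$ gives
\begin{equation}\label{eq:inclusion}
L^+_{(A,(x_0+x_1)/2)}\supseteq L^+_{(A,x_0)}\,\#\,L^+_{(A,x_1)}.
\end{equation}
If $D_0$ and $D_1$ have the same volume $v$, Busemann's inequality says that $\vol_k(D_0\#D_1)\gr v$. Equality holds when the two sets differ by a shear $(y,s)\mapsto(y+sb,s)$. We need a stability estimate whose constants are polynomial in $k$. We use optimal transport, as Figalli, Maggi and Pratelli \cite{FMP} did for the Brunn-Minkowski inequality.

\begin{lemma}\label{lem:stability}
Let $R\gr1$, and let $D_0,D_1\subseteq RB_2^k\cap\{s>0\}$ be convex sets of volume $v>0$ with $\vol_k(D_0\#D_1)\ls(1+g)v$. Then there is a coupling of random points $p_i=(y_i,s_i)$, uniform in $D_i$, such that
\[
\E\big(s_0\|p_1-p_0\|_2\big)\ls\|\E(s_1y_1)-\E(s_0y_0)\|_2+CR^2\sqrt{kg}.
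\]
\end{lemma}

\begin{proof}
If $p_i$ is uniform in $D_i$, then $q_i=Jp_i$ has density $v^{-1}t^{-(k+1)}$ on $J(D_i)$, where $t$ is the last coordinate. By McCann's theorem \cite{Mc95} we may couple them so that $q_1=\nabla\varphi(q_0)$ for a convex function $\varphi$. Set
\[
w=\frac{q_0+q_1}2,\qquad p=(y,s)=Jw\in D:=D_0\#D_1,\qquad r=\frac{s_0-s_1}{s_0+s_1}.
\]
Then $s=(1-r)s_0=(1+r)s_1$. By \cite[Proposition~1.3 and Theorem~4.4]{Mc97}, $w$ has a density, and the change of variables formula holds almost surely, with the Aleksandrov Hessian of $\varphi$, for both $q_0\mapsto q_1$ and $q_0\mapsto w$.

Denote the eigenvalues of $\nabla^2\varphi(q_0)$ by $e^{2u_1},\ldots,e^{2u_k}$, put $u_{k+1}=0$, and write $s_0/s_1=e^{2u}$, so that $r=\tanh u$. The first change of variables gives $\det\nabla^2\varphi(q_0)=(s_0/s_1)^{k+1}$. In other words, $u$ is the average of $u_1,\ldots,u_{k+1}$. The second shows that the density of $p$ equals $1/(v\Theta)$ on the set $W\subseteq D$ where it is positive, with
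\[
\Theta=\Big(\frac s{s_0}\Big)^{k+1}\det\Big(\frac{I_k+\nabla^2\varphi(q_0)}2\Big)=\prod_{j=1}^{k+1}\frac{\cosh u_j}{\cosh u}.
\]
The function $f=\log\cosh$ satisfies $0<f''\ls1$, so $f(a)-f(u)-f'(u)(a-u)\gr\frac12(f'(a)-f'(u))^2$. Summing over $a=u_j$, we obtain
\begin{equation}\label{eq:theta}
\log\Theta\gr\frac{r^2}2+\frac12\sum_{j=1}^k(\tanh u_j-r)^2.
\end{equation}
In particular $\Theta\gr1$. Since $v\,\E\Theta=\vol_k(W)\ls\vol_k(D)\ls(1+g)v$, we get
\begin{equation}\label{eq:small}
\E(\Theta-1)\ls g,\qquad\vol_k(D\setminus W)\ls gv,\qquad\E r^2\ls2g.
\end{equation}

Consider the map $\beta(z)=z-(I_k+\partial\varphi)^{-1}(2z)$. It is defined on all of $\R^k$, and it is $1$-Lipschitz because $\partial\varphi$ is monotone. Almost surely $\beta(w)=(q_1-q_0)/2$, and the differential $d\beta(w)=I_k-2(I_k+\nabla^2\varphi(q_0))^{-1}$ has eigenvalues $\tanh u_j$. Thus $\|d\beta\|_{\rm HS}^2\ls k$ almost everywhere, while $\|d\beta(w)\|_{\rm HS}^2\ls4k\log\Theta$ by \eqref{eq:theta}. Together these give $\Theta\|d\beta(w)\|_{\rm HS}^2\ls5k(\Theta-1)$. By \eqref{eq:small},
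\[
\int_D\|(d\beta)\circ J\|_{\rm HS}^2\ls v\,\E\big(\Theta\|d\beta(w)\|_{\rm HS}^2\big)+k\,\vol_k(D\setminus W)\ls6kgv.
\]

Let $\beta'$ consist of the first $k-1$ coordinates of $\beta$. We have $D\subseteq RB_2^k$, and on $D$ the operator norm of $dJ$ is at most $3R/s^2$. Apply \eqref{eq:poincare} to the coordinates of $\beta'\circ J$, with the log-concave weight $s^4$ on the convex set $D$. This yields $b\in\R^{k-1}$ such that
\[
\int_Ds^4\|\beta'\circ J-b\|_2^2\ls CR^4kgv.
\]
Put $\gamma=R^2\sqrt{kg}$. The density of $p$ is at most $1/v$, so $\E\|s^2\beta'(w)-s^2b\|_2\ls C\gamma$. Moreover,
\[
2s^2\beta'(w)=s(y_1-y_0)+rs(y_0+y_1),\qquad R^2\,\E|r|\ls C\gamma,
\]
and therefore
\begin{equation}\label{eq:shear}
\E\|s(y_1-y_0)-2s^2b\|_2\ls C\gamma.
\end{equation}
As $|s-s_i|\ls R|r|$, taking the expectation inside the norm gives
\[
2\|b\|_2\,\E s^2\ls\|\E(s_1y_1)-\E(s_0y_0)\|_2+C\gamma.
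\]
By \eqref{eq:shear}, a bound of the same form holds for $\E(s\|y_1-y_0\|_2)$. It remains to note that $s_0\|p_1-p_0\|_2\ls s\|y_1-y_0\|_2+4R^2|r|$.
\end{proof}

\section{Approximate symmetries of a random section}\label{sec:symmetry}

Let $L$ be a $k$-dimensional convex body and $\tilde L$ an isotropic image of it. We define
\[
\alpha(L)=\sup_{H,Q}\big|\vol_k(\tilde L\cap Q)-\vol_k(\rho_H(\tilde L)\cap Q)\big|,
\]
where $H$ runs over the hyperplanes that bisect the volume of $\tilde L$, $\rho_H$ is the orthogonal reflection in $H$, and $Q$ runs over all half-spaces. The aim of this section is the next estimate.

\begin{theorem}\label{th:symmetry}
In the affine case, and in the linear case with $1\ls m\ls n$, we have for every $0<\delta<1$,
\[
\mu(\{F:\alpha(K\cap F)>\delta\})\ls m\,(2k/\delta)^{Ck^2}\exp\big(-c\,\delta^6m/k^{21}\big).
\]
\end{theorem}

Fix $\delta$ and set
\[
R=C_1k^2,\qquad g=\frac{c_1\delta^6}{k^5R^8},\qquad\eta=\frac g{20},
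\]
where the absolute constant $C_1$ is sufficiently large and $c_1$ is sufficiently small. For $a\in\R^{k-1}$ and a half-space $Q$, let $\cU(a,Q)$ be the family of convex bodies $L\subset\R^k$ of volume $1$ such that:
\begin{enumerate}
\item[({\bf U1})] $R^{-1}B_2^k\subseteq L\subseteq RB_2^k$;
\item[({\bf U2})] $|\vol_k(L^\pm)-\frac12|\ls\eta$ and $\big\|\int_{L^\pm}|s|\,y\,dy\,ds-a\big\|_2\ls\eta$, for both signs;
\item[({\bf U3})] $\vol_k(L\cap Q)-\vol_k(\rho(L)\cap Q)\gr\delta/2$.
\end{enumerate}
The first two conditions are invariant under $\rho$. We begin by showing that a small number of these families detects all asymmetric bodies.

\begin{lemma}\label{lem:net}
There is a set $\mathcal N$ of at most $(2k/\delta)^{Ck}$ pairs $(a,Q)$ with the following property. If $L$ is a convex body of volume $1$, symmetric in the linear case, and $\alpha(L)>\delta$, then for some $(a,Q)\in\mathcal N$,
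\[
\big|\{S:\overline{S^{-1}(L)}\in\cU(a,Q),\ |\det S|\ls1\}\big|\gr(2k/\delta)^{-Ck^2}.
\]
\end{lemma}

\begin{proof}
We may replace $L$ by any volume preserving image. Start with an isotropic one, and choose $H$ and $Q_*$ that witness $\alpha(L)>\delta$. Replacing $Q_*$ by $\rho_H(Q_*)$ if necessary, we may drop the absolute value. Apply an isometry so that $H=\{s=0\}$ and the barycenter lies on the $s$-axis. In the linear case $H$ contains the origin, and this isometry is linear.

A median differs from the mean by at most one standard deviation, so the barycenter is at distance at most $\ell$ from the origin. By \eqref{eq:kls} we have $2R^{-1}B_2^k\subseteq L\subseteq\frac R2B_2^k$, if $C_1$ is large. Also $\int_Lsy=0$, and hence
\[
\int_{L^+}|s|\,y=\int_{L^-}|s|\,y=:a_*\in R^2B_2^{k-1}.
\]
The volume that the half-space $\{\langle\cdot,\xi\rangle\ls\tau\}$ cuts from $L$ or $\rho(L)$ is a $CkR^2$-Lipschitz function of $(\xi,\tau)\in S^{k-1}\times[-R,R]$. Using nets for $a$, $\xi$ and $\tau$, we obtain a set $\mathcal N$ of the stated size, independent of $L$, that contains a pair $(a,Q)$ with
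\[
\|a-a_*\|_2\ls\eta/2,\qquad\vol_k(L\cap Q)-\vol_k(\rho(L)\cap Q)\gr3\delta/4.
\]

Suppose that all coefficients of $S-I_k$ are at most $\zeta=c\eta/(k^3R^4)$ in absolute value. Then $\overline{S^{-1}(L)}=T(L)$, where $T$ and $T^{-1}$ move the points of $RB_2^k$ by at most $Ck^2R\zeta$. So $T(L)$ lies between the dilates $(1\pm Ck^2R^2\zeta)L$, and its symmetric difference with $L$ has volume at most $Ck^3R^2\zeta\ls\eta/(2R^2)$. It follows that $T(L)\in\cU(a,Q)$. The maps $SV_{1/2}$ give the same normalized bodies and have determinant at most $1$. They form a set of measure at least $2^{-k}\zeta^{k(k+1)}$.
\end{proof}

Next, averaging a section from one family with the reflection of another section from the same family increases the volume.

\begin{lemma}\label{lem:gain}
Let $X_i=(A,x_i)$, $i=0,1$, satisfy $\vol_k(L_{X_i})\gr1$ and $\overline{L_{X_i}}\in\cU(a,Q)$. Then
\[
\vol_k\big(L_{(A,(x_0-x_1)/2)}\big)\gr1+g/4.
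\]
\end{lemma}

\begin{proof}
Put $z_0=x_0$, $z_1=-x_1$ and $L_i=\overline{L_{(A,z_i)}}$. Both bodies satisfy ({\bf U1}) and ({\bf U2}). The quantity in ({\bf U3}) is at least $\delta/2$ for $L_0$ and at most $-\delta/2$ for $L_1$. Hence, for one of the two signs and for some $Q'\in\{Q,\rho(Q)\}$,
\begin{equation}\label{eq:different}
\big|\vol_k(L_0^\pm\cap Q')-\vol_k(L_1^\pm\cap Q')\big|\gr\delta/4.
\end{equation}
Replacing $z_0,z_1$ by $-z_0,-z_1$ if necessary, we assume that the sign is $+$.

Let $u_i=z_i/N(z_i)$ and $D_i=L^+_{(A,u_i)}$. These sets have volume $1/2$, and $D_i=V_{\lambda_i}(L_i^+)$ with $|\lambda_i-1|\ls C\eta$. We claim that
\begin{equation}\label{eq:claim}
\vol_k(D_0\#D_1)>(1+g)/2.
\end{equation}
Suppose not. By ({\bf U2}), the averages of $sy$ over $D_0$ and $D_1$ differ by at most $CR^2\eta$. Apply Lemma~\ref{lem:stability} with radius $2R$, and then undo the maps $V_{\lambda_i}$, which move points by at most $CR\eta$. We obtain random points $p_i=(y_i,s_i)$, uniform in $L_i^+$, with
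\[
\E\big(s_0\|p_1-p_0\|_2\big)\ls CR^2\sqrt{kg}.
\]
Let $\theta>0$. If $p_0$ is at distance more than $\theta$ from both $\{s=0\}$ and $\partial Q'$, and $s_0\|p_1-p_0\|_2<\theta^2$, then $p_0$ and $p_1$ lie on the same side of $\partial Q'$. The bound on hyperplane sections and Markov's inequality give
\[
|\mathbb P(p_0\in Q')-\mathbb P(p_1\in Q')|\ls CkR\theta+CR^2\sqrt{kg}/\theta^2.
\]
For $\theta=c\delta/(kR)$ and small $c_1$, the right hand side is at most $\delta/10$. By \eqref{eq:different} and ({\bf U2}), the left hand side is at least $\delta/2-C\eta$. This contradiction proves \eqref{eq:claim}.

By \eqref{eq:inclusion} and \eqref{eq:claim}, $N(u_0+u_1)\ls2/(1+g)$. Write $t_i=N(z_i)$, and assume that $t_0\ls t_1$. Since $t_1\ls(1-2\eta)^{-1}$, property ({\bf C1}) gives
\[
N(z_0+z_1)\ls t_0N(u_0+u_1)+(t_1-t_0)\ls\frac{2t_1}{1+g}\ls\frac2{(1-2\eta)(1+g)}.
\]
It also gives $N(-z_0-z_1)\ls2/(1-2\eta)$. Adding the volumes of the two halves, we conclude that $\vol_k(L_{(A,(z_0+z_1)/2)})\gr(1-2\eta)(1+g/2)\gr1+g/4$.
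\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:symmetry}]
In the linear case, write $\cP_F=\cP(K\cap F)$ and fix $t\in[c^k,1]$, with $c$ as in \eqref{eq:product}. In the affine case, put $\cP_F=t=1$ and omit all conditions on polar bodies below. Fix $(a,Q)\in\mathcal N$ and consider the families
\begin{align*}
\mathcal V_0&=\{L:\ \overline L\in\cU(a,Q),\ \ \vol_k(L)\gr1,\ \ \vol_k(L^\circ)\ls t\omega_k^2\},\\
\mathcal V_1&=\{L:\ L\supseteq R^{-1}B_2^k,\ \ \vol_k(L)\gr1+g/4,\ \ \vol_k(L^\circ)\ls t\omega_k^2\}.
\end{align*}
For fixed $A$, let $\Omega_j=\{x\in\R^n:L_{(A,x)}\in\mathcal V_j\}$. Every body in $\mathcal V_0$ contains $R^{-1}B_2^k$, and the set of $x$ with $L_{(A,x)}\supseteq R^{-1}B_2^k$ is convex and symmetric. Together with ({\bf C2}) and Lemma~\ref{lem:gain}, this shows that
\[
\tfrac12(\Omega_0-\Omega_0)\subseteq\Omega_1,
\]
up to the null set of $x$ for which $(A,x)$ is not injective. The Brunn-Minkowski inequality, applied to compact subsets of $\Omega_0$, gives $\vol_n(\Omega_0)\ls\vol_n(\Omega_1)$. We integrate over $A$ and use \eqref{eq:bp}:
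\begin{equation}\label{eq:compare}
\int\vol_k(K\cap F)^dI_{\tilde K_F}(\mathcal V_0)\,dF\ls\int\vol_k(K\cap F)^dI_{\tilde K_F}(\mathcal V_1)\,dF.
\end{equation}

The body $S^{-1}(\tilde K_F)$ has volume $1/|\det S|$, and in the linear case its polar has volume $\omega_k^2\cP_F|\det S|$. So the volume conditions in $\mathcal V_j$ amount to $|\det S|\ls\Lambda_j$, where
\[
\Lambda_0=\min\{1,t/\cP_F\},\qquad\Lambda_1=\min\{(1+g/4)^{-1},t/\cP_F\}.
\]
Let $\mathcal B(a,Q)$ be the set of $F$ such that $\tilde K_F$ satisfies the conclusion of Lemma~\ref{lem:net} for our pair $(a,Q)$. For these $F$, Lemma~\ref{lem:cone}(b) yields
\[
I_{\tilde K_F}(\mathcal V_0)\gr\frac kn\,(2k/\delta)^{-Ck^2}\Lambda_0^n.
\]
On the other hand, the set $\{S:S(R^{-1}B_2^k)\subseteq\tilde K_F\}$ satisfies the assumption of Lemma~\ref{lem:cone}(a). It has measure at most $R^{k^2}$, because $S(0)$ and the points $S(e_j/R)$ lie in a body of volume $1$. Since $\Lambda_1\gr c^k/2$, we get for every $F$,
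\[
I_{\tilde K_F}(\mathcal V_1)\ls\frac kn\,(CR)^{k^2}\Lambda_1^n\ls\frac kn\,(CR)^{k^2}(1+g/4)^{-m}(t/\cP_F)^{n-m}.
\]
If $t\ls\cP_F\ls te^{1/m}$, then $\Lambda_0^n\gr e^{-1}(t/\cP_F)^{n-m}$. Recall that $\mu$ has density proportional to $\vol_k(K\cap F)^d\cP_F^{m-n}$. Therefore \eqref{eq:compare} implies
\[
\mu\big(\mathcal B(a,Q)\cap\{t\ls\cP_F\ls te^{1/m}\}\big)\ls(2k/\delta)^{Ck^2}(1+g/4)^{-m}.
\]
By \eqref{eq:product}, at most $Ckm$ such intervals cover the range of $\cP_F$. We sum over them and over $\mathcal N$, and use Lemma~\ref{lem:net}. Since $g=c\delta^6/k^{21}$, the proof is complete.
\end{proof}

\section{Ellipsoidal sections}\label{sec:sections}

Any unit vector is taken to any other by a single reflection. For this reason, the errors in Theorem~\ref{th:symmetry} do not accumulate.

\begin{lemma}\label{lem:round}
Let $L$ be a $k$-dimensional convex body. Then $\Delta(L)\ls Ck^2\alpha(L)$. Moreover, if $\Delta(L)<\eps^k/e$, then $L$ is $\eps$-ellipsoidal.
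\end{lemma}

\begin{proof}
Assume that $L$ is isotropic, and let $Z$ be uniform in $L$. Given unit vectors $\xi\neq\xi'$, let $u=(\xi-\xi')/\|\xi-\xi'\|_2$, and let $H=\{\langle\cdot,u\rangle=h\}$ bisect $L$. The variables $\langle Z,u\rangle$ and $\langle\rho_HZ,u\rangle$ have means $0$ and $2h$. They are bounded by $Ck^2$, and their distribution functions differ by at most $\alpha(L)$. Hence $|h|\ls Ck^2\alpha(L)$. Since
\[
\langle\rho_HZ,\xi\rangle=\langle Z,\xi'\rangle+2h\langle u,\xi\rangle
\]
and the density of $\langle Z,\xi'\rangle$ is at most $C$, the first assertion follows.

For the second, let $h_L$ be the support function of $L$, and choose $p\in L$ with $\langle p,\xi\rangle=h_L(\xi)$. The cap $L\cap\{\langle\cdot,\xi\rangle\gr(1-\eps)h_L(\xi)\}$ contains $(1-\eps)p+\eps(L\cap\{\langle\cdot,\xi\rangle\gr0\})$. By Gr\"unbaum's inequality, its volume is at least $\eps^k/e>\Delta(L)$. So the cap at the same height in any direction $\xi'$ is non-empty, which means that $h_L(\xi')\gr(1-\eps)h_L(\xi)$. As $\xi,\xi'$ are arbitrary, $L$ lies between two balls centered at the origin whose radii have ratio $1-\eps$.
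\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:affine} and~\ref{th:linear}]
Apply Theorem~\ref{th:symmetry} with $\delta=c\eps^k/k^2$. By Lemma~\ref{lem:round}, the probability that $K\cap F$ is not $\eps$-ellipsoidal is at most
\[
m\,(2/\eps)^{Ck^3}\exp\big(-(c'\eps)^{6k}m\big).
\]
Let $m\gr(c_0/\eps)^{7k}$ with $c_0\gr2$. The logarithm of the factor in front of the exponential is at most $Ck^2\log m$, while $(c'\eps)^{6k}m\gr(c'c_0)^{6k}m^{1/7}$. The theorems follow if $c_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:marginals}]
Let $\delta=C_2k^4n^{-1/8}$, with $C_2$ large. We may assume that $\delta<1$. Theorem~\ref{th:symmetry} with $m=n$ shows that $\alpha(K\cap F)>\delta$ with probability at most
\[
\exp\big(Ck^2\log n-cC_2^6k^3n^{1/4}\big)\ls\exp(-n^{1/4}).
\]
Now use Lemma~\ref{lem:round}.
\end{proof}

\section{Projections, duality and the cube}\label{sec:projections}

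From now on we are in the linear case.

\begin{proof}[Proof of Theorem~\ref{th:lutwak}]
Write $\mu_m=\mu^{(m)}_{K^\circ,k}$ and $\cP_F=\cP(P_F(K))$. Then $\mu_0$ has density proportional to $\vol_k(P_F(K))^{-n}$, and
\[
d\mu_m=e^{-\psi(m)}\cP_F^m\,d\mu_0,\qquad\hbox{where}\quad\psi(m)=\log\int\cP_F^m\,d\mu_0(F).
\]
Note that $P_F(K)$ is $\eps$-ellipsoidal if and only if its polar $K^\circ\cap F$ is.

(a) Take $m=(c_0/\eps)^{7k}$. By Theorem~\ref{th:linear}, the set in question has $\mu_m$-measure at least $1/2$. By \eqref{eq:product}, $d\mu_m/d\mu_0\ls e^{Ckm}$. So its $\mu_0$-measure is at least $\frac12e^{-Ckm}\gr\exp(-(c_1/\eps)^{7k})$.

(b) The quantity to be estimated equals $\exp(\psi(n)/(kn))$, and $\psi(n)\ls0$ by \eqref{eq:product}. We claim that, for all $0<m\ls n$,
\begin{equation}\label{eq:derivative}
\psi'(m)=\int\log\cP_F\,d\mu_m(F)\gr-Ck\,m^{-\frac1{7k}}.
\end{equation}
Let $\eps=c_0m^{-1/(7k)}$. If $\eps>1/2$, then \eqref{eq:derivative} follows from \eqref{eq:product}. Otherwise, Theorem~\ref{th:linear} shows that $\cP_F\gr(1-\eps)^k$ outside a set of $\mu_m$-measure at most $\exp(-m^{1/7})\ls m^{-1/(7k)}$, and on that set we use \eqref{eq:product}. This proves \eqref{eq:derivative}. Since $\psi(0)=0$, integration gives $\psi(n)\gr-Ckn\cdot n^{-1/(7k)}$.
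\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reverse}]
Let $\eps=c_0n^{-1/(7k)}$. If $c_1$ is small, then $\eps\ls1/2$ and $k\log n/n\ls C\eps$. Let $\kappa$ be the integral of $|\det S|^{n-k}$ over the $k\times k$ matrices of operator norm at most $1$. Considering the matrices whose entries are within $1/(2kn)$ of those of $(1-\frac1{2n})I_k$, we see that $\kappa\gr n^{-Ck^2}$. Apply \eqref{eq:bp0} to the indicator of the set of maps with all columns in $B_2^n$. This gives $\kappa\,b_{n,k}\ls\omega_n^k\ls\omega_k^kb_{n,k}$, and so
\begin{equation}\label{eq:b}
b_{n,k}^{1/(kn)}=e^{O(\eps)}\,\omega_n^{1/n}.
\end{equation}

If $x_1,\ldots,x_k\in K\cap F$, then $P_F(K^\circ)$ lies in the parallelepiped $\{z\in F:\max_j|\langle z,x_j\rangle|\ls1\}$. Hence $|\det(x_1,\ldots,x_k)|\ls2^k/\vol_k(P_F(K^\circ))$. Using \eqref{eq:bp0} and then \eqref{eq:product}, we obtain
\begin{align}\label{eq:lower}
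\vol_n(K)^k&\ls b_{n,k}\int\vol_k(K\cap F)^k\Big(\frac{2^k}{\vol_k(P_F(K^\circ))}\Big)^{n-k}dF\\
\nonumber&\ls C^k2^{kn}b_{n,k}\int\vol_k(P_F(K^\circ))^{-n}\,dF.
\end{align}
Theorem~\ref{th:lutwak}(b), applied to $K^\circ$, and \eqref{eq:b} now give
\[
\Psi_{[k]}(K)\gr e^{-C\eps}\,\frac{\omega_k^{2/k}}{2\,\omega_n^{1/n}},
\]
which is the first assertion.

For $K=B_\infty^n$, the inclusion $L_X\supseteq B_2^k$ means that the $n$ rows of $X$ lie in $B_2^k$. Such maps have measure $\omega_k^n$. If $K\cap F$ is $\eps$-ellipsoidal, then $\tilde K_F$ contains a centered ellipsoid of volume at least $(1-\eps)^k$, and so
\[
I_{\tilde K_F}(\{L:L\supseteq B_2^k\})\gr\kappa\,(1-\eps)^{kn}\omega_k^{-n}.
\]
By Theorem~\ref{th:linear}, these subspaces have $\mu^{(n)}_{K,k}$-measure at least $1/2$. Thus \eqref{eq:bp} yields
\begin{equation}\label{eq:cube}
\omega_k^n\gr\frac12\,b_{n,k}\,\kappa\,(1-\eps)^{kn}\omega_k^{-n}\int\vol_k(B_\infty^n\cap F)^n\,dF.
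\end{equation}
The second assertion follows from \eqref{eq:b}, since $\vol_n(B_\infty^n)^{1/n}=2$.
\end{proof}

\begin{remark}\rm
Let $k=o(\log n)$. Theorems~\ref{th:lutwak}(b) and~\ref{th:reverse} give
\[
\Phi_{[k]}(B_1^n)=(1+o(1))\sqrt{\frac{\pi n}{2e}}.
\]
So, below the range $k\gr\log n$ treated in \cite{CS}, the order of $\Phi_{[k]}(B_1^n)$ is $\sqrt n$ rather than $\sqrt{n/k}$. For an unconditional body $K$ we have $\vol_n(K)\vol_n(K^\circ)\gr4^n/n!$ by Saint-Raymond's inequality \cite{SR}. Applying \eqref{eq:lower} to $K^\circ$, we see that the comparison $\Phi_{[k]}(K)\ls c\,\Phi_{[k]}(B_1^n)$ of \cite{CS} holds in our range with $c=1+o(1)$.
\end{remark}

\begin{remark}\label{rem:critical}\rm
The endpoint $m=0$ does behave differently from $m=n$. Fix $k$, $\eps$ and a symmetric convex body $M\subset\R^k$. Let $\mathcal A$ be the set of $F$ for which some linear image of $P_F(B_1^n)$ lies between $(1-\eps)M$ and $M$. The maps $X$ with all rows in $M$ have measure $\vol_k(M)^n$. For large $n$, at least half of this measure comes from maps with $(1-\eps)M\subseteq X^T(B_1^n)\subseteq M$.

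Apply \eqref{eq:bp} to these maps, with $K=B_\infty^n$. The corresponding maps $S$ satisfy $S(M^\circ)\subseteq\tilde K_F$ and $|\det S|\ls\vol_k(M)/(\omega_k^2\cP(K\cap F))$. It follows that
\[
\int_{\mathcal A}\vol_k(P_F(B_1^n))^{-n}\,dF\gr c(M)/b_{n,k},
\]
where $c(M)>0$ depends only on $M$. By \eqref{eq:cube} and Theorem~\ref{th:lutwak}(b), the integral over all of $G_{n,k}$ is at most $e^{o(n)}/b_{n,k}$. Thus, for the cross-polytope, a neighborhood of \textit{any} symmetric shape carries a proportion $e^{-o(n)}$ of Lutwak's integral. For the dual integral of any symmetric body, Theorem~\ref{th:linear} shows that the sections which are not $\eps$-ellipsoidal carry a proportion that is exponentially small in $n$.
\end{remark}

\footnotesize
\begin{thebibliography}{99}

\bibitem{ABV} J.~Arias-de-Reyna, K.~Ball and R.~Villa, \textit{Concentration of the distances in finite dimensional normed spaces}, Mathematika 45 (1998), 245--252.

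\bibitem{Bob} S.~G.~Bobkov, \textit{Isoperimetric and analytic inequalities for log-concave probability measures}, Ann. Probab. 27 (1999), 1903--1921.

\bibitem{BM} J.~Bourgain and V.~D.~Milman, \textit{New volume ratio properties for convex symmetric bodies in $\R^n$}, Invent. Math. 88 (1987), 319--340.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H.~Vritsiou, \textit{Geometry of isotropic convex bodies}, Amer. Math. Soc., 2014.

\bibitem{Bus} H.~Busemann, \textit{A theorem on convex bodies of the Brunn-Minkowski type}, Proc. Nat. Acad. Sci. U.S.A. 35 (1949), 27--31.

\bibitem{CS} G.~Chasapis and N.~Skarmogiannis, \textit{Affine quermassintegrals of random polytopes}, arXiv:1906.08015.

\bibitem{DP} N.~Dafnis and G.~Paouris, \textit{Estimates for the affine and dual affine quermassintegrals of convex bodies}, Illinois J. Math. 56 (2012), 1005--1021.

\bibitem{Dvo} A.~Dvoretzky, \textit{Some results on convex bodies and Banach spaces}, Proc. Internat. Sympos. Linear Spaces, Jerusalem (1961), 123--160.

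\bibitem{FMP} A.~Figalli, F.~Maggi and A.~Pratelli, \textit{A refined Brunn-Minkowski inequality for convex sets}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 2511--2519.

\bibitem{FT} H.~Furstenberg and I.~Tzkoni, \textit{Spherical functions and integral geometry}, Israel J. Math. 10 (1971), 327--338.

\bibitem{Gar} R.~J.~Gardner, \textit{Geometric tomography}, second edition, Cambridge University Press, 2006.

\bibitem{Gri} E.~L.~Grinberg, \textit{Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies}, Math. Ann. 291 (1991), 75--86.

\bibitem{GM} M.~Gromov and V.~D.~Milman, \textit{Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces}, Compositio Math. 62 (1987), 263--282.

\bibitem{KLS} R.~Kannan, L.~Lov\'asz and M.~Simonovits, \textit{Isoperimetric problems for convex bodies and a localization lemma}, Discrete Comput. Geom. 13 (1995), 541--559.

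\bibitem{Kla} B.~Klartag, \textit{A central limit theorem for convex sets}, Invent. Math. 168 (2007), 91--131.

\bibitem{KM} B.~Klartag and S.~Moshe, \textit{A polynomial bound in Dvoretzky's theorem}, arXiv:2610.03204.

\bibitem{Lut84} E.~Lutwak, \textit{A general isepiphanic inequality}, Proc. Amer. Math. Soc. 90 (1984), 415--421.

\bibitem{Lut88} E.~Lutwak, \textit{Inequalities for Hadwiger's harmonic quermassintegrals}, Math. Ann. 280 (1988), 165--175.

\bibitem{Mc95} R.~J.~McCann, \textit{Existence and uniqueness of monotone measure-preserving maps}, Duke Math. J. 80 (1995), 309--323.

\bibitem{Mc97} R.~J.~McCann, \textit{A convexity principle for interacting gases}, Adv. Math. 128 (1997), 153--179.

\bibitem{MP} M.~Meyer and A.~Pajor, \textit{On the Blaschke-Santal\'o inequality}, Arch. Math. 55 (1990), 82--93.

\bibitem{MY} E.~Milman and A.~Yehudayoff, \textit{Sharp isoperimetric inequalities for affine quermassintegrals}, J. Amer. Math. Soc. 36 (2023), 1061--1101.

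\bibitem{Mil} V.~D.~Milman, \textit{A new proof of A.~Dvoretzky's theorem on cross-sections of convex bodies}, Funkcional. Anal. i Prilo\v zen. 5 (1971), no.~4, 28--37.

\bibitem{PaPa} G.~Paouris and R.~Pathak, \textit{Optimal mean width and metric entropy estimates for convex bodies}, arXiv:2607.29522.

\bibitem{PP} G.~Paouris and P.~Pivovarov, \textit{Small-ball probabilities for the volume of random convex sets}, Discrete Comput. Geom. 49 (2013), 601--646.

\bibitem{SR} J.~Saint-Raymond, \textit{Sur le volume des corps convexes sym\'etriques}, S\'eminaire d'Initiation \`a l'Analyse 1980/81, Universit\'e Paris VI, 1981.

\bibitem{SW} R.~Schneider and W.~Weil, \textit{Stochastic and integral geometry}, Springer, 2008.

\end{thebibliography}

\medskip

\noindent{\bf Keywords:} convex bodies, affine quermassintegrals, Dvoretzky's theorem, random sections, Busemann's inequality.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 46B06, 52A22, 52A40.

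\end{document}
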